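# Tight Bounds for Non-convex SGD with and without Momentum under a Lipschitz Hessian: A Threshold at 7/3 Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

It is not well understood when momentum makes stochastic gradient descent (SGD) faster on non-convex problems. We determine the worst-case number of stochastic gradients that SGD and SGD with heavy-ball momentum (SGDM) need to find an $\epsilon$-stationary point with constant probability. The objective has a Lipschitz gradient, a Lipschitz Hessian and a bounded initial gap, and the dimension is arbitrary. The gradient noise is unbiased and has a bounded $p$-th moment for some $p>1$. Stepsizes, momentum parameters and batch sizes are arbitrary but fixed in advance, and the output may be any function of the run. We prove that the two complexities are

$$\Theta\Big(\epsilon^{-\max\{\frac{2p}{p-1},\,\frac72\}}\Big)\ \text{ for SGD},\qquad \Theta\Big(\epsilon^{-\max\{\frac{7p}{4(p-1)},\,\frac72\}}\Big)\ \text{ for SGDM}.$$

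Momentum therefore improves the exponent if and only if $p<7/3$. For $p\ge 7/3$, constant-stepsize SGD with averaging is optimal among all methods that use the same oracle. The upper bound for SGD comes from a pathwise inequality, proved by a nonlinear smoothing of the trajectory.

## 1 Introduction

Heavy-ball momentum (Polyak, 1964) is routinely added to SGD when training non-convex models, yet its known guarantees mostly match those of plain SGD. Kidambi et al. (2018) give stochastic problems on which it brings no speed-up. The starting point of this paper is Anonymous (n.d.), which analyzes SGDM with batch size one under sub-Weibull noise. Its authors obtain rates of the same order as for SGD, and they note that a clear separation between the two methods is missing. They also ask how the tails of the noise affect the rates. We show that the tails decide whether there is a separation.

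With only a Lipschitz gradient and bounded variance, no worst-case separation in the rate is possible. SGD finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients (Ghadimi & Lan, 2013), and no method does better (Arjevani et al., 2023). We therefore add the standard assumption of a Lipschitz Hessian. We allow noise with only $p$ finite moments, a model motivated by observations in deep learning (Şimşekli et al., 2019).

On the side of upper bounds, Fang et al. (2019) prove an $\widetilde{\mathcal O}(\epsilon^{-7/2})$ bound for averaged SGD when the Hessian is Lipschitz and the noise is bounded. Under bounded variance, this exponent is reached by modified momentum methods. Cutkosky & Mehta (2020) use normalization and extrapolation, and Zhang & Cutkosky (2024) rescale each update at random. For $p<2$, Cutkosky & Mehta (2021) add clipping. Liu (2026) and Yamada et al. (2026) treat unmodified SGDM for $p<2$, without a Lipschitz Hessian.

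On the side of lower bounds, Arjevani et al. (2020) show that zero-respecting methods need $\Omega(\epsilon^{-7/2})$ stochastic gradients under bounded variance. Drori & Shamir (2020) ask which hypotheses of Fang et al. are needed to beat $\epsilon^{-4}$, and give lower bounds for SGD when averaging or the Lipschitz Hessian is removed. For $p\le2$ and a Lipschitz gradient, Fatkhullin et al. (2025) prove that SGD has complexity $\epsilon^{-2p/(p-1)}$, with a lower bound for non-increasing stepsizes. These works do not determine how many moments each method needs in order to benefit from a Lipschitz Hessian.

We settle this for every $p>1$. Put $q=p/(p-1)$. All results below assume a Lipschitz gradient and Hessian and a fixed confidence level.

- **Upper bound for SGD.** Constant-stepsize SGD with window averaging needs $\mathcal O(\epsilon^{-\max\{2q,7/2\}})$ stochastic gradients. In particular, $7/3$ moments suffice for the rate $\epsilon^{-7/2}$, with no logarithmic or dimension factor.
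- **Upper bound for SGDM.** With constant parameters, batch size one and window averaging, SGDM needs $\mathcal O(\epsilon^{-\max\{7q/4,7/2\}})$ stochastic gradients.
- **Lower bounds for all schedules.** In high dimension, SGD needs $\Omega(\epsilon^{-2q})$ and SGDM needs $\Omega(\epsilon^{-7q/4})$ stochastic gradients. This holds for every output rule and all stepsizes, momentum parameters and batch sizes fixed in advance.
- **A lower bound for light tails.** In high dimension, every randomized method needs $\Omega(\epsilon^{-7/2})$ independent stochastic gradients, even under sub-Gaussian noise.

The bounds match for every $p$. Momentum gives a polynomial worst-case speed-up below $7/3$ moments, and at most a constant factor from $7/3$ moments on.

Section 2 describes the setting, Section 3 states the results, and Section 4 concludes. Appendix A tabulates the exponents, Appendix B collects lemmas, and Appendix C contains the proofs.

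## 2 Preliminaries

### 2.1 Notations

An *instance* consists of an objective $F:\mathbb R^d\to\mathbb R$ and a stochastic oracle. A call at $x$ returns $g(x;z)$, where $z$ is a fresh independent draw from a fixed distribution. A point $x$ is *$\epsilon$-stationary* if $\|\nabla F(x)\|\le\epsilon$. Norms are Euclidean for vectors and operator norms for higher derivatives.

> **Algorithm 1** (SGDM)
>
> **Require:** a deterministic *schedule* of stepsizes $\eta_t\ge0$, momentum parameters $\gamma_t\ge0$ and batch sizes $b_t\ge1$.
>
> **Initialize:** $x_1=0$, $m_0=0$. For $t=1,\dots,T$:
> 1. let $g_t$ be the mean of $b_t$ oracle calls at $x_t$;
> 2. set $m_t=\gamma_tm_{t-1}+\eta_tg_t$;
> 3. set $x_{t+1}=x_t-m_t$.

SGD is the case $\gamma_t\equiv0$. The *cost* of a schedule is $\sum_tb_t$. An *output rule* is any randomized function of the iterates and oracle answers.

Let $n_{\rm SGDM}(\epsilon)$ be the least $n$ with the following property. In each dimension, some schedule of cost at most $n$ and some output rule return an $\epsilon$-stationary point with probability at least $2/3$, on every instance that satisfies the assumptions below. Define $n_{\rm SGD}(\epsilon)$ in the same way with $\gamma_t\equiv0$. Define $n_{\rm all}(\epsilon)$ by allowing every adaptive randomized method that makes at most $n$ calls.

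For a window length $W$, put

$$I_t=\{t,\dots,t+W-1\},\qquad \bar x_t=\frac1W\sum_{j\in I_t}x_j,\qquad \mathcal G=\frac1{T-W+1}\sum_{t=1}^{T-W+1}\|\nabla F(\bar x_t)\|.$$

We write $\xi_t=g_t-\nabla F(x_t)$, $F^*=\inf F$, $q=p/(p-1)$ and $r=\min\{p,2\}$. Unless stated otherwise, the symbols $\mathcal O,\Omega,\Theta,\lesssim,\asymp$ hide constants that depend only on $\Delta,L,\rho,\sigma,p$ and the confidence parameter $\delta$. The same holds for the thresholds in "large $T$" and "small $\epsilon$".

### 2.2 Assumptions

Fix $\Delta,L,\rho,\sigma>0$ and $p>1$.

**Assumption 2.1.** $F(0)-F^*\le\Delta$, the gradient $\nabla F$ is $L$-Lipschitz, and the Hessian $\nabla^2F$ is $\rho$-Lipschitz.

**Assumption 2.2.** For every $x$, $\mathbb E\,g(x;z)=\nabla F(x)$ and $\mathbb E\|g(x;z)-\nabla F(x)\|^p\le\sigma^p$.

*Remark 2.3.* No smoothness of $g(\cdot;z)$ is required. The upper bounds thus cover an empirical risk sampled with replacement, as well as a population risk optimized in one pass. Sub-Weibull noise satisfies Assumption 2.2 for every $p$, with a suitable $\sigma$. Our lower bounds use noise whose direction depends on $x$. We do not claim them for the smaller class in which every sample loss is $L$-smooth.

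## 3 Main Results

### 3.1 Convergence Bounds

#### 3.1.1 Without Momentum

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\bar p=\min\{p,7/3\}$. Run Algorithm 1 with $\gamma_t=0$, $b_t=1$ and $\eta_t=T^{-1/\bar p}$. Take $W=1$ if $p\le2$, and $W=\lceil T^{1-1/\bar p}\rceil$ otherwise. For any $\delta\in(0,1)$ and all large $T$, the following holds with probability at least $1-\delta$.*

*(1) If $1<p\le7/3$, then $\mathcal G=\mathcal O\big(T^{-\frac{p-1}{2p}}\big)$.*

*(2) If $p\ge7/3$, then $\mathcal G=\mathcal O(T^{-2/7})$.*

*Remark 3.2.* The rate for $p\le2$ is known (Ghadimi & Lan, 2013; Fatkhullin et al., 2025), so the contribution is the range $p>2$. Fang et al. (2019) obtain the rate in (2) up to logarithms, for bounded and dispersive noise. They also obtain second-order stationarity, which we do not address. For first-order stationarity, Theorem 3.1 shows that neither noise condition is needed. Under sub-Weibull noise it improves the $\widetilde{\mathcal O}(T^{-1/4})$ gradient-norm rate of Anonymous (n.d.). The price is a Lipschitz Hessian, averaging and a fixed confidence level.

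#### 3.1.2 With Momentum

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold. Let $W=\lceil T^{(r+6)/(7r)}\rceil$, and run Algorithm 1 with $\gamma_t=1-1/W$, $b_t=1$ and $\eta_t=T^{-2/r}$. For any $\delta\in(0,1)$ and all large $T$, the following holds with probability at least $1-\delta$.*

*(1) If $1<p\le2$, then $\mathcal G=\mathcal O\big(T^{-\frac{4(p-1)}{7p}}\big)$.*

*(2) If $p\ge2$, then $\mathcal G=\mathcal O(T^{-2/7})$.*

*Remark 3.4.* Combining a heavy-ball energy with averaging is an idea from deterministic optimization (Li & Lin, 2023; Okamura et al., 2024). Zhang & Cutkosky (2024) obtain the rate in (2) for Lipschitz objectives and randomly rescaled updates.

Informally, momentum helps for the following reason. The largest noise vector of a run has size about $T^{1/p}$. In SGD it causes an immediate jump of length $\eta T^{1/p}$, which the objective cannot resist. In SGDM the displacement is spread over about $W$ steps, so the gradient has time to push back.

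### 3.2 Lower Bounds

#### 3.2.1 Arbitrary Schedules

**Theorem 3.5.** *Fix $\bar\gamma\in[0,1)$. There are $c,\epsilon_0>0$, depending only on $\Delta,L,\rho,\sigma,p,\bar\gamma$, with the following property. Let $\epsilon\le\epsilon_0$, and consider either of these families:*

*(1) schedules with $\gamma_t\le\bar\gamma$ for all $t$ and cost at most $c\,\epsilon^{-2q}$;*

*(2) all schedules of cost at most $c\,\epsilon^{-7q/4}$.*

*For each family there are two instances satisfying Assumptions 2.1 and 2.2, with $\sup\|\nabla F\|=\mathcal O(1)$. For every schedule in the family and every output rule, the probability of returning an $\epsilon$-stationary point is at most $0.55$ on one of the two.*

*Remark 3.6.* The instances do not depend on the schedule. Warm-up, very long steps, momentum resets and growing batches are all covered, provided they are fixed in advance. Part (1) includes SGD, and shows that the speed-up requires momentum parameters that are not bounded away from one.

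For $p<2$, the clipped method of Cutkosky & Mehta (2021) uses $\widetilde{\mathcal O}(\epsilon^{-q-3/2})$ calls when $g$ itself has a bounded $p$-th moment. Our instances satisfy that condition, and $q+3/2<7q/4$ for $p<2$. So no predetermined momentum schedule matches their method under infinite variance.

#### 3.2.2 Arbitrary Methods

**Theorem 3.7.** *Fix $K>0$. There are $c,\epsilon_0>0$, depending only on $\Delta,L,\rho,K$, such that the following holds for every $\epsilon\le\epsilon_0$ in a suitable dimension. For every adaptive randomized method making at most $c\,\epsilon^{-7/2}$ calls, there is an instance on which it returns an $\epsilon$-stationary point with probability at most $1/10$. The instance satisfies Assumption 2.1, and its oracle is unbiased with*

$$\mathbb E\exp\big(\|g(x;z)-\nabla F(x)\|^2/K^2\big)\le2\quad\text{for all }x.$$

*Remark 3.8.* Arjevani et al. (2020) prove this exponent under bounded variance, using rare but large noise. The moments of that noise of order $p>2$ are not bounded uniformly in $\epsilon$, so we need a light-tailed version. The proof combines hidden random directions and a soft projection, as in Carmon et al. (2020), with a Fano-type inequality.

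### 3.3 The Threshold

**Theorem 3.9.** *Under Assumptions 2.1 and 2.2, for every $p>1$ and all small $\epsilon$,*

$$n_{\rm SGD}(\epsilon)=\Theta\big(\epsilon^{-\max\{2q,\,7/2\}}\big),\qquad n_{\rm SGDM}(\epsilon)=\Theta\big(\epsilon^{-\max\{7q/4,\,7/2\}}\big).$$

*For $p\ge2$, moreover, $n_{\rm all}(\epsilon)=\Theta(\epsilon^{-7/2})$. Hence $n_{\rm SGD}(\epsilon)/n_{\rm SGDM}(\epsilon)\to\infty$ as $\epsilon\to0$ if and only if $p<7/3$.*

*Remark 3.10.* Sub-Weibull noise has all moments. By Theorems 3.1, 3.3 and 3.7, the tie between SGD and SGDM found by Anonymous (n.d.) therefore persists under a Lipschitz Hessian. Infinite variance is not needed to break the tie: for $2\le p<7/3$, SGDM is optimal among all methods and SGD is not.

## 4 Conclusions

For objectives with a Lipschitz gradient and Hessian, we determined the dimension-free complexity of SGD and SGDM with predetermined schedules, for every moment order $p>1$. SGD attains the rate $\epsilon^{-7/2}$ exactly when $p\ge7/3$, and SGDM attains it exactly when $p\ge2$. The bounds are tight in $\epsilon$. We have not optimized their dependence on the other parameters or on the confidence level.

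## References

Anonymous. High probability bounds for non-convex stochastic optimization with momentum. Manuscript under review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

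C. Fang, Z. Lin, and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

I. Fatkhullin, F. Hübler, and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025 (revised 2026).

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

R. Kidambi, P. Netrapalli, P. Jain, and S. Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. *ICLR*, 2018.

D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.

Z. Liu. In-expectation convergence of stochastic gradient methods under heavy-tailed noise. arXiv:2606.00520, 2026.

K. Okamura, N. Marumo, and A. Takeda. Primitive heavy-ball dynamics achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex optimization. Preprint, 2024.

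I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 1964.

U. Şimşekli, L. Sagun, and M. Gürbüzbalaban. A tail-index analysis of stochastic gradient noise in deep neural networks. *ICML*, 2019.

R. Yamada, N. Sato, and H. Iiduka. Vanilla SGD with momentum survives heavy-tailed noise: Convergence analysis without gradient clipping or normalization. arXiv:2607.08104, 2026.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 1936.

Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

## A Summary of Results

Table 1 lists the exponent $e$ for which the complexity is $\Theta(\epsilon^{-e})$ under Assumptions 2.1 and 2.2.

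| Moments | SGD | SGDM | Momentum improves the exponent |
|---|---|---|---|
| $1<p<2$ | $\frac{2p}{p-1}$ | $\frac{7p}{4(p-1)}$ | yes |
| $2\le p<7/3$ | $\frac{2p}{p-1}$ | $7/2$ (optimal) | yes |
| $p\ge7/3$ | $7/2$ (optimal) | $7/2$ (optimal) | no |

*Table 1. "Optimal" means optimal among all methods using the oracle.*

## B Preliminaries

### B.1 Moment Bounds

In this subsection $b_t=1$. The $\xi_t$ are then martingale differences whose conditional $r$-th moments are at most $\sigma^r$. We use two standard facts. The first is $\|\nabla F\|^2\le2L(F-F^*)$. The second is that, for $1<r\le2$,

$$\|b+h\|^r\le\|b\|^r+r\|b\|^{r-2}\langle b,h\rangle+2\|h\|^r,\tag{1}$$

where the middle term is zero if $b=0$ (see Fatkhullin et al., 2025, eq. (3)).

**Lemma B.1.** *Let $c>0$ and $R_0\ge0$ be constants. Let $R_t=R_{t-1}+\langle a_t,\xi_t\rangle+c\|\xi_t\|^2$, where $a_t$ is predictable and $\|a_t\|^2\le4cR_{t-1}$. Then*

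$$\mathbb ER_T^{r/2}\le R_0^{r/2}+2c^{r/2}\sigma^rT.$$

*Proof.* The predictable vector $b=\big(a_t/(2\sqrt c),\ \sqrt{R_{t-1}-\|a_t\|^2/(4c)}\big)\in\mathbb R^{d+1}$ satisfies $\|b\|^2=R_{t-1}$ and $\|b+\sqrt c\,(\xi_t,0)\|^2=R_t$. Apply (1), take expectations and sum over $t$. ∎

**Lemma B.2.** *Let $W\le T/2$. With probability at least $1-\delta/2$,*

$$\mathcal G\lesssim\frac1T\sum_t\Big\|\frac1W\sum_{j\in I_t}g_j\Big\|+\frac1{TW}\sum_t\sum_{j\in I_t}\|x_j-x_t\|^2+W^{1/r-1},$$

*where $t$ ranges over $1,\dots,T-W+1$.*

*Proof.* Expand $\nabla F(x_j)$ around $\bar x_t$ and average over $j\in I_t$. The linear terms cancel, so

$$\Big\|\nabla F(\bar x_t)-\frac1W\sum_{j\in I_t}\nabla F(x_j)\Big\|\le\frac\rho{2W}\sum_{j\in I_t}\|x_j-\bar x_t\|^2\le\frac\rho{2W}\sum_{j\in I_t}\|x_j-x_t\|^2.$$

Write $\nabla F(x_j)=g_j-\xi_j$. Iterating (1) gives $\mathbb E\|\sum_{j\in I_t}\xi_j\|^r\le2\sigma^rW$. Average over $t$ and apply Markov's inequality to the noise term. ∎

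### B.2 Variation Norms

For a finite sequence $h=(h_t)$ and $s\ge1$, let

$$V_s(h)=\sup_{t_0<t_1<\cdots}\Big(\sum_i\|h_{t_{i+1}}-h_{t_i}\|^s\Big)^{1/s}.$$

This is a seminorm, and $V_s\le V_1$. In the next two lemmas, $S=(S_0,\dots,S_k)$ denotes the partial sums of $\xi_1,\dots,\xi_k$, with $S_0=0$.

**Lemma B.3** (Young, 1936). *If $1\le p<3$, then for all vectors $\xi_t,v_t$,*

$$\Big|\sum_{t=1}^k\langle\xi_t,v_t\rangle\Big|\le C_p\,V_p(S)\Big(\min_t\|v_t\|+V_{3/2}(v)\Big).$$

*Proof.* Let $k\ge2$. By the AM–GM inequality, some $t\ge2$ satisfies

$$\|\xi_t\|\,\|v_t-v_{t-1}\|\le(k-1)^{-1/p-2/3}\,V_p(S)V_{3/2}(v).$$

Replace $\xi_{t-1},\xi_t$ by their sum and delete $v_t$. The sum changes by $\langle\xi_t,v_t-v_{t-1}\rangle$, and neither variation increases. Repeat until only $\langle S_k,v_1\rangle$ remains. The changes are summable because $1/p+2/3>1$. Finally, $\|S_k\|\le V_p(S)$ and $\|v_1\|\le\min_t\|v_t\|+V_{3/2}(v)$. ∎

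**Lemma B.4.** *Let $2<p\le s<\infty$. Let $\xi_t\in\mathbb R^d$ be martingale differences with conditional second moments at most $\sigma^2$. Then*

$$\mathbb EV_p(S)^s\le C_{p,s}\Big((k\sigma^2)^{s/2}+\sum_t\mathbb E\|\xi_t\|^s\Big).$$

*Proof.* For real martingales, the inequality of Lépingle (1976) states that $\mathbb EV_p(S)^s\le C_{p,s}\mathbb E|S_k|^s$. Let $G$ be an independent standard Gaussian vector. Since $\|h\|^p=c_p\mathbb E_G|\langle G,h\rangle|^p$, Jensen's inequality gives $V_p(S)^s\le c_p^{s/p}\,\mathbb E_GV_p(\langle G,S\rangle)^s$. Hence $\mathbb EV_p(S)^s\le C'_{p,s}\mathbb E\|S_k\|^s$ in every dimension. The Burkholder–Rosenthal inequality in Hilbert space (Pinelis, 1994, Theorem 4.1) bounds $\mathbb E\|S_k\|^s$ by $C_s\big((k\sigma^2)^{s/2}+\sum_t\mathbb E\|\xi_t\|^s\big)$. ∎

### B.3 A Chain Function

Both lower bounds use a version of the chain of Carmon et al. (2020). Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Let $h=\pi/2+\arctan$. For $X\in\mathbb R^N$ define

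$$\Phi(X)=h(X_1)+\sum_{i=2}^N\big[\psi(X_{i-1})h(X_i)-\psi(-X_{i-1})h(-X_i)\big].$$

We call the $i$-th summand *link $i$*.

**Lemma B.5.** *There is an absolute constant $C_0\ge1$ such that:*

*(a) $|\Phi|\le\pi N$, $\ 0\le\partial_i\Phi\le C_0$, and $\|\nabla^2\Phi\|,\|\nabla^3\Phi\|\le C_0$.*

*(b) If $i\ge2$ and $|X_{i-1}|\le1/4$, then link $i$ and its gradient vanish. If also $|X_i|\le1/4$, then $\partial_i\Phi=0$.*

*(c) If $i=1$ or $|X_{i-1}|\ge1/2$, then $\partial_i\Phi\ge1/(1+X_i^2)$.*

*Proof.* Each link is bounded by $\pi$ in absolute value, is nondecreasing in its arguments, and has bounded derivatives. Each coordinate occurs in at most two links. This gives (a). Parts (b) and (c) follow from the values of $\psi$ and from $h'(s)=1/(1+s^2)$. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 3.1

The main step is a deterministic inequality. The usual descent argument charges $L\eta^2\|\xi_t\|^2$ for each noise vector. Here the quadratic charge is much smaller when $\eta W$ is large, at the price of a cubic term.

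**Proposition C.1.** *Suppose Assumption 2.1 holds, $2<p<3$, $0<\eta L\le1/4$ and $W\le T$. Let $x_1=0$ and $x_{t+1}=x_t-\eta(\nabla F(x_t)+\xi_t)$ for arbitrary vectors $\xi_1,\dots,\xi_T$. Split $\{1,\dots,T\}$ into intervals $I$ of lengths between $W$ and $2W$. Let $V_I$ be the $p$-variation of the partial sums of $(\xi_t)_{t\in I}$. Then, for $0\le k\le W$,*

$$\sum_{t=1}^{T+1-k}\|x_{t+k}-x_t\|^2\le C_p\,\eta W^2\Big(\Delta+\frac{L^3}{\rho^2}+\frac\eta W\sum_IV_I^2+\rho\eta^3\sum_IV_I^3\Big).\tag{2}$$

*Proof.* In this proof, $\lesssim$ hides constants that depend only on $p$. We use the identity

$$\langle\alpha w-\alpha'w',w-w'\rangle=\frac{\alpha+\alpha'}2\|w-w'\|^2+\frac{\alpha-\alpha'}2\big(\|w\|^2-\|w'\|^2\big).\tag{3}$$

Its last term is nonnegative when $\alpha,\alpha'$ are the values of one nondecreasing function at $\|w\|,\|w'\|$.

**(1) A smoothed trajectory.** Put $\kappa=4\eta\rho$. We claim that there are vectors $y_t,w_t$, for $1\le t\le T+1$, with $y_1=x_1$, $w_{T+1}=0$ and

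$$y_{t+1}-y_t=\alpha_tw_t\ \ (t\le T),\qquad w_t-w_{t-1}=\alpha_t(y_t-x_t)\ \ (t\ge2),\qquad\alpha_t=\frac1W+\kappa\|w_t\|.\tag{4}$$

One can view $y$ as a two-sided average of $x$ whose window $1/\alpha_t$ shrinks where the path moves fast.

Given $\ell\in[0,W]^{T+1}$, set $y_1=x_1$, $w_t=\ell_t(y_{t+1}-y_t)$ for $t\le T$, and $w_{T+1}=0$. Consider the equations $y_t-x_t=\ell_t(w_t-w_{t-1})$ for $2\le t\le T+1$. They read

$$(1+\ell_t^2+\ell_t\ell_{t-1})\,y_t-\ell_t^2\,y_{t+1}-\ell_t\ell_{t-1}\,y_{t-1}=x_t,$$

with both $\ell_t^2$ terms absent when $t=T+1$. This linear system is strictly diagonally dominant, so it has a unique solution, which is continuous in $\ell$. The map $\ell\mapsto\big((1/W+\kappa\|w_t\|)^{-1}\big)_t$ therefore sends the cube continuously into itself. By Brouwer's theorem it has a fixed point, and a fixed point solves (4).

Write $v_t=\alpha_tw_t$, $u_t=y_t-x_t$ and $e_t=\alpha_tu_t$. Then $u_1=e_1=0$, $v_{T+1}=0$, and $e_t=w_t-w_{t-1}$ for $t\ge2$. For an interval $I$ let

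$$E_I=\sum_{t\in I}\big(\|v_t\|^2+\|e_t\|^2\big),\qquad E=E_{\{1,\dots,T+1\}}.$$

Since $\alpha_t\ge\kappa\|w_t\|$ and $\alpha_t\ge1/W$,

$$\kappa\|w_t\|^2\le\|v_t\|,\qquad\kappa\|u_t\|^2\|v_t\|\le\|e_t\|^2,\qquad\|u_t\|\le W\|e_t\|.\tag{5}$$

**(2) Testing the recursion against $v_t$.** Summation by parts and (3) give

$$\sum_{t=1}^T\langle x_{t+1}-x_t,v_t\rangle=\sum_{t=1}^T\|v_t\|^2+\sum_{t=2}^{T+1}\frac{\langle e_t,v_t-v_{t-1}\rangle}{\alpha_t}\ge\frac E2.\tag{6}$$

Let $H_t=\nabla^2F(y_t)$. Since the Hessian is Lipschitz,

$$-\langle\nabla F(x_t),v_t\rangle\le-\langle\nabla F(y_t),v_t\rangle+\langle H_tu_t,v_t\rangle+\frac\rho2\|u_t\|^2\|v_t\|.$$

We sum the three terms on the right over $t\le T$.

Since $v_t=y_{t+1}-y_t$, smoothness bounds the first sum by $\Delta+\frac L2\sum\|v_t\|^2$. By (5), the third sum is at most $\frac\rho{2\kappa}\sum\|e_t\|^2$.

The second term vanishes at $t=1$ and at $t=T+1$. For $2\le t\le T+1$ it equals

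$$\langle H_te_t,w_t\rangle=\tfrac12\big(\langle H_tw_t,w_t\rangle-\langle H_tw_{t-1},w_{t-1}\rangle+\langle H_te_t,e_t\rangle\big).$$

Its sum is therefore

$$-\tfrac12\langle H_1w_1,w_1\rangle+\tfrac12\sum_{t=1}^T\langle(H_t-H_{t+1})w_t,w_t\rangle+\tfrac12\sum_{t=2}^{T+1}\langle H_te_t,e_t\rangle.$$

By $\|H_t-H_{t+1}\|\le\rho\|v_t\|$ and (5), this is at most $\frac L2\|w_1\|^2+\frac\rho{2\kappa}\sum\|v_t\|^2+\frac L2\sum\|e_t\|^2$.

Now insert the SGD recursion into (6). Since $\eta\big(\frac L2+\frac\rho{2\kappa}\big)\le\frac14$, we obtain

$$\frac E{4\eta}\le\Delta+\frac L2\|w_1\|^2+\Big|\sum_{t=1}^T\langle\xi_t,v_t\rangle\Big|.\tag{7}$$

**(3) The variation of $v$.** The vector $v_t$ depends on future noise, so we bound the last term of (7) pathwise. Let $\Lambda(w)=\|w\|^2w$. By (5),

$$\|\Lambda(w_t)-\Lambda(w_{t-1})\|\le3\max\{\|w_t\|,\|w_{t-1}\|\}^2\|e_t\|\le\frac3\kappa\Big(\frac{\|v_t\|^2+\|v_{t-1}\|^2}2+\|e_t\|^2\Big).$$

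Hence $V_1(\Lambda(w))\le3E_I/\kappa$ on any interval $I$. As $w_{T+1}=0$, this gives in particular

$$\|w_1\|^3\le3E/\kappa.\tag{8}$$

For two vectors $w,w'$ with $\beta=\max\{\|w\|,\|w'\|\}$,

$$\big\|\,\|w\|w-\|w'\|w'\,\big\|^{3/2}\le(2\beta\|w-w'\|)^{3/2}\le4\beta^2\|w-w'\|\le8\|\Lambda(w)-\Lambda(w')\|.$$

The second step uses $\|w-w'\|\le2\beta$, and the last uses (3).

Fix an interval $I$ of the partition, and split $v_t=w_t/W+\kappa\|w_t\|w_t$. On $I$ we have

$$V_1(w/W)\le\sqrt{2E_I/W},\qquad V_{3/2}(\kappa\|w\|w)^{3/2}\le24\kappa^{1/2}E_I,\qquad\min_{t\in I}\|v_t\|\le\sqrt{E_I/W}.$$

Apply Lemma B.3 on each interval, and then Hölder's inequality across intervals:

$$\Big|\sum_t\langle\xi_t,v_t\rangle\Big|\lesssim\sum_IV_I\Big(\sqrt{E_I/W}+\kappa^{1/3}E_I^{2/3}\Big)\le\Big(\frac EW\sum_IV_I^2\Big)^{1/2}+E^{2/3}\Big(\kappa\sum_IV_I^3\Big)^{1/3}.$$

**(4) Conclusion.** Put $\mathcal E=E/\eta$. Combining the last bound with (7) and (8),

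$$\mathcal E\lesssim\Delta+\mathcal E^{2/3}\Big(\frac{L^3}{\rho^2}\Big)^{1/3}+\mathcal E^{1/2}\Big(\frac\eta W\sum_IV_I^2\Big)^{1/2}+\mathcal E^{2/3}\Big(\rho\eta^3\sum_IV_I^3\Big)^{1/3}.$$

So $\mathcal E$ is at most a constant times the bracket in (2). Finally, $x_{t+k}-x_t=\sum_{j=t}^{t+k-1}v_j-u_{t+k}+u_t$, and (5) gives $\sum_t\|x_{t+k}-x_t\|^2\le6W^2E=6\eta W^2\mathcal E$. ∎

*Proof of Theorem 3.1.* Take $T$ so large that $\eta L\le1/4$ and $W\le T/2$.

**The case $p\le2$.** Smoothness gives

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2+\langle a_t,\xi_t\rangle+c\|\xi_t\|^2,$$

with $a_t=-\eta(1-L\eta)\nabla F(x_t)$ and $c=L\eta^2/2$. Define $R_t$ as in Lemma B.1 with $R_0=\Delta$. Then

$$R_t\ge F(x_{t+1})-F^*+\frac\eta2\sum_{j\le t}\|\nabla F(x_j)\|^2,$$

and hence $\|a_t\|^2\le4cR_{t-1}$. Lemma B.1 and Markov's inequality give $R_T\lesssim1$ with probability at least $1-\delta$. Thus $\mathcal G\lesssim(\eta T)^{-1/2}=T^{-(p-1)/(2p)}$.

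**The case $p>2$.** Assumption 2.2 remains true when $p$ is decreased, so we may assume $2<p\le7/3$.

Let $B=\sigma(4T/\delta)^{1/p}$. With probability at least $1-\delta/4$, all $\|\xi_t\|\le B$. Let $\xi'_t$ be $\xi_t\mathbf 1\{\|\xi_t\|\le B\}$ minus its conditional mean. That mean has norm at most $\sigma^pB^{1-p}\lesssim1/W$. On the event above, therefore, $V_I\le V'_I+\mathcal O(1)$, where $V'_I$ is computed from $\xi'$.

Lemma B.4 with $s=p$ and with $s=3$ gives

$$\mathbb E(V'_I)^2\lesssim W,\qquad\mathbb E(V'_I)^3\lesssim W^{3/2}+WB^{3-p}.$$

There are at most $T/W$ intervals. By Markov's inequality, with overall probability at least $1-\delta/2$,

$$\sum_IV_I^2\lesssim T,\qquad\sum_IV_I^3\lesssim T\sqrt W+T^{3/p}.$$

Since $\eta=T^{-1/p}$ and $W\asymp\eta T$, the bracket in (2) is

$$\lesssim1+\eta^3T\sqrt W\asymp1+T^{(3p-7)/(2p)}\lesssim1.$$

Now apply Lemma B.2, using $\sum_{j\in I_t}g_j=(x_t-x_{t+W})/\eta$, inequality (2) and Cauchy–Schwarz:

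$$\mathcal G\lesssim(\eta T)^{-1/2}+\frac{\eta W^2}T+W^{-1/2}\asymp T^{-\frac{p-1}{2p}}+T^{1-\frac3p}.$$

For $p\le7/3$ the first term dominates. At $p=7/3$ it equals $T^{-2/7}$. ∎

### C.2 Proof of Theorem 3.3

For large $T$ we have $\eta L\le1/W$ and $W\le T/2$. Define

$$U_t=F(x_{t+1})-F^*+\frac\gamma{2\eta}\|m_t\|^2,\qquad a_t=\gamma m_{t-1}+\eta\nabla F(x_t),$$

so that $m_t=a_t+\eta\xi_t$. Smoothness gives $F(x_{t+1})\le F(x_t)-\langle\nabla F(x_t),m_t\rangle+\frac L2\|m_t\|^2$. Substitute $\nabla F(x_t)=(m_t-\gamma m_{t-1})/\eta-\xi_t$, and use $2\langle m_{t-1},m_t\rangle\le\|m_{t-1}\|^2+\|m_t\|^2$. The result is

$$U_t\le U_{t-1}-\frac1{2\eta W}\|m_t\|^2+\langle a_t,\xi_t\rangle+\eta\|\xi_t\|^2.$$

Define $R_t$ as in Lemma B.1 with $c=\eta$ and $R_0=\Delta$. Then $R_t\ge U_t+\frac1{2\eta W}\sum_{j\le t}\|m_j\|^2$. Moreover,

$$\|a_t\|^2\le2\gamma^2\|m_{t-1}\|^2+4\eta^2L\big(F(x_t)-F^*\big)\le4\eta U_{t-1}\le4\eta R_{t-1}.$$

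Since $\eta^{r/2}T=1$, Lemma B.1 gives $R_T\lesssim1$ with probability at least $1-\delta/2$. On this event, $\sum_t\|m_t\|^2\lesssim\eta W$.

The update rule gives

$$\eta\sum_{j\in I_t}g_j=\frac1W\sum_{j\in I_t}m_j+\gamma(m_{t+W-1}-m_{t-1}),\qquad\max_{j\in I_t}\|x_j-x_t\|^2\le W\sum_{j\in I_t}\|m_j\|^2.$$

Insert these into Lemma B.2. With probability at least $1-\delta$,

$$\mathcal G\lesssim\frac1{\eta WT}\sum_t\|m_t\|+\frac{W^2}T\sum_t\|m_t\|^2+W^{\frac1r-1}\lesssim(\eta WT)^{-1/2}+\frac{\eta W^3}T+W^{\frac1r-1}.$$

The first two terms are both of order $T^{-\frac47(1-\frac1r)}$. The third is no larger, because $W\ge T^{4/7}$. ∎

### C.3 Proof of Theorem 3.5

The objective contains many copies of the chain, and a selector decides which copies are active. A large noise vector moves the selector irreversibly to a new copy. We show that this happens before any copy is completed.

Let $\lambda$ be a large integer and $N=\lambda^3$. Set

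$$R=1,\quad a=\frac{2C_0}{(1-\bar\gamma)\lambda}\quad\text{in case (1)};\qquad R=\sqrt\lambda,\quad a=\frac{C_1+2C_0}{\sqrt\lambda}\quad\text{in case (2)}.$$

Here $C_1$ is the absolute constant in (9) below. Let $n=\lfloor(N/a)^q\rfloor$ and $M=n+1$. We consider schedules of cost at most $n$.

**(1) The selector.** Let $\chi(s)=\psi(s)+\psi(-s)$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/3,\infty)$. For $y\in\mathbb R^M$ and $0\le\ell\le M$, define

$$D_\ell(y)=\sum_{v\le\ell}(1-\chi(y_v))^2+\sum_{v>\ell}\chi(y_v)^2,\qquad\omega_\ell=\varphi(D_\ell),\qquad\omega_*=\varphi\Big(\frac13\sum_{\ell=0}^M\omega_\ell\Big).$$

These weights have four properties.

- *At most three are nonzero at any point.* If $D_\ell,D_{\ell'}\le1/3$, the triangle inequality gives $|\ell-\ell'|\le4/3$.
- *Their first three derivatives are bounded by an absolute constant.* Indeed, $\|\nabla D_\ell\|\le C\sqrt{D_\ell}$, and the higher derivatives of $D_\ell$ are diagonal with bounded entries.
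- *Some weight is at least $3/8$.* Otherwise $\sum_{\ell\le M}\omega_\ell\le3/4$, which forces $\omega_*=1$.
- *If $\chi(y_v)=1$ for $v<J$ and $\chi(y_v)=0$ for $v>J$, only $\omega_{J-1}$ and $\omega_J$ can be nonzero.* One of $D_{J-1},D_J$ is at most $1/4$, so $\omega_*=0$. All other $D_\ell$ are at least $1$.

**(2) The objectives.** The variables are $y\in\mathbb R^M$, $\zeta\in\mathbb R$, and $x^{(\ell)}\in\mathbb R^{N-1}$ for $\ell\in\{0,\dots,M,*\}$. For $s=\pm1$, let

$$F_s=\lambda^{-3}\Big[\sqrt{1+\lambda^2\zeta^2}-\sum_\ell\omega_\ell(y/R)\,\Phi\big(X^{(\ell)}\big)\Big],\qquad X^{(\ell)}=\big(\lambda x^{(\ell)},\,s\lambda\zeta\big).$$

By Lemma B.5(a), the function $\lambda^{-3}\Phi(X^{(\ell)})$ and its first three derivatives are bounded by absolute constants. The same then holds for $F_s(0)-\inf F_s$ and for the first three derivatives of $F_s$. Also,

$$|\partial_{y_v}F_s|\le C_1/R,\qquad\partial_{y_v}F_s=0\ \text{ unless }R/4<|y_v|<R/2.\tag{9}$$

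We claim that

$$s\zeta\le0\quad\Longrightarrow\quad\|\nabla F_s\|\ge0.3\,\lambda^{-2}.\tag{10}$$

Choose $\ell$ with weight at least $3/8$, and write $X=X^{(\ell)}$. Suppose some $i<N$ has $|X_i|<1/2$, and take the first such $i$. Lemma B.5(c) shows that the partial derivative in $x^{(\ell)}_i$ has size at least $\frac38\cdot\frac45\lambda^{-2}$. If there is no such $i$, then $X_N\le0$ and Lemma B.5(a),(c) give

$$-s\,\partial_\zeta F_s\ge\lambda^{-2}\Big(\frac{|X_N|}{\sqrt{1+X_N^2}}+\frac3{8(1+X_N^2)}\Big)\ge\frac38\lambda^{-2}.$$

**(3) The oracle.** Let $J(y)$ be the first $v$ with $|y_v|<R/2$. The oracle returns $\nabla F_s$ with a scalar $z$ added to coordinate $y_{J(y)}$. If there is no such $v$, it adds nothing. Put

$$Q=\lfloor N/4\rfloor,\qquad K=4n/Q,\qquad\theta=(p-1)/2,\qquad D=16(3+1/\theta).$$

Let $z$ be symmetric with $|z|\le aK$ and

$$\mathbb P(|z|\ge au)=\min\Big\{1,\frac DQK^\theta u^{-1-\theta}\Big\},\qquad0<u\le K.$$

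Integrating the tail gives $\mathbb E|z|^p\le C_pa^pK^{p-1}/Q\le C'_pa^pn^{p-1}/N^p\le C'_p$.

Let $J_t$ be the value of $J$ at iterate $t$. By (9), a coordinate $y_v$ stays at zero until $J_t=v$. When it first reaches $|y_v|\ge R/2$, its last step pointed away from zero. From then on it receives neither gradient nor noise. Since $\gamma_t\ge0$, it never moves back.

Thus $J_t$ is nondecreasing, $J_t\le t$, and $y_v=0$ for $v>J_t$. Call copy $\ell$ *active* when its weight is nonzero. At time $t$, only copies $J_t-1$ and $J_t$ can be active.

**(4) A speed limit.** The full iterate at time $t$ equals $-\sum_{j<t}H_{t,j}g_j$, where

$$H_{t,j}=\eta_j\sum_{i=j}^{t-1}\prod_{l=j+1}^i\gamma_l\ge0.$$

Set $t_1=1$. Let $t_{k+1}$ be the first $t\in(t_k,T+1]$ with $\sum_{j=t_k}^{t-1}H_{t,j}\ge\lambda/(4C_0)$, and let $A_k$ be the value of this sum. The deterministic intervals $[t_k,t_{k+1})$ are the *complete epochs*. Any remaining iterations form a last, incomplete epoch.

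The coordinates of $x^{(\ell)}$ receive no noise, and their partial derivatives are at most $C_0\lambda^{-2}$ in size. So if such a coordinate has zero gradient before epoch $k$, it satisfies $|X^{(\ell)}_i|\le1/4$ throughout epoch $k$.

Suppose copy $\ell$ is first active in epoch $k_0$. By Lemma B.5(b) and induction on $i<N$, its coordinate $i$ has zero gradient before epoch $k_0+i-1$, and $|X_i^{(\ell)}|\le1/4$ up to the end of that epoch. In particular,

$$|X^{(\ell)}_{N-1}|\le1/4\quad\text{in all epochs up to }k_0+N-2.\tag{11}$$

**(5) One epoch.** Consider a complete epoch $k$. Give each call $\tau$ made at an iteration $j$ of this epoch the share $\pi_\tau=H_{t_{k+1},j}/(b_jA_k)$. The shares sum to one. We claim that

$$\mathbb P\big(J_{t_{k+1}}>J_{t_k}\mid\text{earlier epochs}\big)\ge\tfrac12\,\mathbb P\big(\max_\tau\pi_\tau|z_\tau|\ge a\big).\tag{12}$$

Condition on the earlier epochs and on all $|z_\tau|$ in this epoch. Suppose some call $\tau$ has $\pi_\tau|z_\tau|\ge a$. Fix one such call, and condition also on all other signs. It suffices to show that one of the two signs of $z_\tau$ makes $J$ increase. Let $v=J_{t_k}$.

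In case (1), let $j$ be the iteration of call $\tau$. We may assume $J_j=v$. Since $H_{t,j}\le\eta_j/(1-\bar\gamma)$,

$$(\eta_j/b_j)|z_\tau|\ge(1-\bar\gamma)A_k\,a\ge1/2.$$

The two signs give values of $y_v$ at time $j+1$ that differ by at least $1$. One of them has $|y_v|\ge1/2=R/2$.

In case (2), suppose $J$ does not increase. Then all noise of the epoch enters $y_v$. By (9), the value of $y_v$ at time $t_{k+1}$ is within $C_1A_k/R$ of $Y-A_k\sum_{\tau'}\pi_{\tau'}z_{\tau'}$, where $Y$ is determined by the earlier epochs. Since $|y_v|<R/2$,

$$\Big|\sum_{\tau'}\pi_{\tau'}z_{\tau'}-\frac Y{A_k}\Big|<\frac{C_1}R+\frac R{2A_k}\le a.$$

Flipping $z_\tau$ changes the sum by at least $2a$, so this cannot hold for both signs. This proves (12).

**(6) Many epochs.** Divide the complete epochs into consecutive groups of $Q$, ignoring the remainder. Consider a group that uses $n'$ calls, and put $\nu=n/n'\ge1$.

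At least $Q/2$ of its epochs use at most $2n'/Q$ calls. In each of these, the calls with $\pi_\tau\ge Q/(4n')=\nu/K$ have total share at least $1/2$. Each such call satisfies

$$\mathbb P(\pi_\tau|z_\tau|\ge a)\ge\min\{1,D\nu^\theta\pi_\tau/Q\}.$$

By independence, the right side of (12) is then at least $\frac14\min\{1,D\nu^\theta/(2Q)\}$. So the probability that $J$ does not increase during the group is at most

$$e^{-Q/8}+e^{-D\nu^\theta/16}\le e^{-Q/8}+\frac{n'}{20n},$$

where we used $\nu^\theta\ge1$ and $\nu^\theta/\theta\ge\log\nu$. Sum over the groups. Since $n$ is polynomial in $\lambda$, for large $\lambda$ the index $J$ increases in every group with probability at least $1-ne^{-Q/8}-1/20\ge0.9$.

**(7) Conclusion.** Suppose this event occurs in the run on $F_+$. Any $N-2$ consecutive complete epochs contain two groups, and copy $\ell$ is active only while $J_t\in\{\ell,\ell+1\}$. So no copy is active in two epochs whose indices differ by $N-1$ or more. By (11), every active copy has $|X^{(\ell)}_{N-1}|\le1/4$ at every call.

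The sign $s$ enters $F_s$ only through the last links. For an active copy, that link and its gradient vanish by Lemma B.5(b). For an inactive copy, the weight vanishes, and so does its gradient because the weight is nonnegative. Hence the runs on $F_+$ and $F_-$ with the same randomness coincide, and so do their outputs.

By (10), no point has gradient norm below $0.3\lambda^{-2}$ for both signs. The two probabilities of finding such a point therefore sum to at most $1.1$.

Finally, multiply $F_s$ and $z$ by a small constant $c'$ so that Assumptions 2.1 and 2.2 hold. This is equivalent to rescaling the stepsizes. Take $\lambda=\lfloor\sqrt{c'/(4\epsilon)}\rfloor$, so that $0.3c'\lambda^{-2}>\epsilon$. Then $n$ is of order $\lambda^{4q}\asymp\epsilon^{-2q}$ in case (1), and of order $\lambda^{7q/2}\asymp\epsilon^{-7q/4}$ in case (2). ∎

### C.4 Proof of Theorem 3.7

**(1) The instance.** Let $\lambda$ be a large integer and $N=\lambda^3$. Let $u_1,\dots,u_N$ be independent uniform unit vectors in $\mathbb R^D$, where $D$ is sufficiently large in terms of $\lambda$. For $X\in(\mathbb R^D)^N$, put $s_i=\sqrt{1+\|X_i\|^2}$ and $a_i=\langle u_i,X_i\rangle/s_i$. Define

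$$G(X)=\frac14\sum_is_i-\Phi(a_1,\dots,a_N),\qquad F(x)=\lambda^{-3}G(\lambda x).$$

The first three derivatives of $s_i$ and $a_i$ are bounded independently of $D$, and each block occurs in at most two links. Hence $F$ satisfies Assumption 2.1 with absolute constants.

Suppose $|a_N|<1/2$, and let $i$ be the first index with $|a_i|<1/2$. Put $w=u_i-a_iX_i/s_i$. Then $3/4\le\|w\|\le1$ and $\langle w,X_i\rangle=a_i/s_i$. Also,

$$\nabla_{X_i}G=\frac{X_i/4-Aw}{s_i},\qquad A=\partial_i\Phi\in[4/5,C_0].$$

Taking the inner product with $w$ gives $\|\nabla_{X_i}G\|\ge0.3/s_i$. The triangle inequality gives $\|\nabla_{X_i}G\|\ge1/4-(C_0+1)/s_i$. Combining the two, for an absolute constant $c_0>0$,

$$|a_N|<1/2\quad\Longrightarrow\quad\|\nabla F\|\ge c_0\lambda^{-2}.\tag{13}$$

Let $k=1+\max\{i:|a_i|>1/4\}$, with $\max\emptyset=0$. The oracle returns $\nabla F$ plus independent $\mathcal N(0,I/D)$ noise in blocks $k-1$ and $k$, when these exist. This noise satisfies $\mathbb E\exp(\|\xi\|^2/8)\le2$. By Lemma B.5(b), deleting all links after link $k$ does not change the answer.

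**(2) A simulated oracle.** Treat the output as one more query, and add dummy queries after it. The simulation keeps a *stage* $\kappa$, initially $1$. When a query has $|a_\kappa|>1/4$, it ends stage $\kappa$ and opens stage $\kappa+1$. We regard stage $1$ as opened by a dummy query at $0$, and we stop when stage $N$ ends.

After updating $\kappa$, the simulation sets $k=1+\max\{i<\kappa:|a_i|>1/4\}$. It answers using only the first $k$ links, with noise in blocks $k-1$ and $k$.

Call a query a *surprise* if $|a_i|>1/4$ for some $i$ larger than the stage before that query. Until a surprise occurs or stage $N$ ends, the simulated and true oracles agree. The simulation does not use $u_i$ before stage $i$ opens. For any fixed $e$ with $\|e\|\le1$, concentration on the sphere gives $\mathbb P(|\langle u_i,e\rangle|>1/4)\le2e^{-D/32}$. So the first $n+1$ queries contain a surprise with probability at most $2(n+1)Ne^{-D/32}$.

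**(3) The length of a stage.** Let $Q=\lfloor\lambda^4/(600C_0^2)\rfloor$. Condition on the random seed of the method, on $u_1,\dots,u_{\kappa-1}$, and on the history up to the query that opens stage $\kappa$, excluding its answer. Then $u_\kappa$ is still uniform.

Let $\mathcal A$ be the event that one of the next $Q$ queries has $|a_\kappa|>1/4$. Its probability is unchanged if we freeze the stage at $\kappa$. Let $P$ be the joint law of $u_\kappa$ and the next $Q$ answers in the frozen simulation. Let $P_0$ be the joint law when those answers are computed with $0$ in place of $u_\kappa$.

Under $P_0$ the queries are independent of $u_\kappa$, so $P_0(\mathcal A)\le2Qe^{-D/32}$.

For a given query, the two answers have the same law unless $k=\kappa$. In that case their means differ only in the noisy blocks, by at most $2C_0\lambda^{-2}$ in each. The chain rule for relative entropy gives

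$$\mathrm{KL}(P\|P_0)\le4C_0^2QD\lambda^{-4}\le D/150.$$

By data processing, for large $D$,

$$P(\mathcal A)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(\mathcal A))}\le\frac{D/150+\log2}{D/32-\log(2Q)}\le\frac12.$$

**(4) Conclusion.** Call a stage *long* if it is never opened or lasts more than $Q$ queries. Given the earlier stages, each stage is long with probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $N/4$ stages are long with probability at least $1-e^{-N/8}$.

Let $n+1\le NQ/4$. For large $\lambda$ and $D$, with probability at least $0.9$, the first $n+1$ queries contain no surprise and do not end stage $N$. The output then has $|a_N|\le1/4$, and (13) applies. By averaging, the same probability bound holds for some fixed $u_1,\dots,u_N$.

Multiply $F$ and the noise by a small constant to meet the prescribed $\Delta,L,\rho,K$. Choose $\lambda$ of order $\epsilon^{-1/2}$ so that the rescaled bound in (13) exceeds $\epsilon$. Then $NQ$ is of order $\lambda^7$, which is of order $\epsilon^{-7/2}$. ∎

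### C.5 Proof of Theorem 3.9

Apply Theorems 3.1 and 3.3 with $\delta=1/6$, and output $\bar x_t$ for a uniformly random $t$. By Markov's inequality, $\|\nabla F(\bar x_t)\|\le6\mathcal G$ with conditional probability at least $5/6$. Solving for $T$ gives the upper bounds on $n_{\rm SGD}$ and $n_{\rm SGDM}$.

Theorem 3.5 with $\bar\gamma=0$ gives $n_{\rm SGD}=\Omega(\epsilon^{-2q})$ and $n_{\rm SGDM}=\Omega(\epsilon^{-7q/4})$. If $K$ is small enough in terms of $\sigma$ and $p$, the noise in Theorem 3.7 satisfies Assumption 2.2. Hence $n_{\rm all}=\Omega(\epsilon^{-7/2})$ for every $p$.

Since $n_{\rm all}\le n_{\rm SGDM}\le n_{\rm SGD}$, all the stated orders follow. The exponent for SGD exceeds that for SGDM exactly when $2q>7/2$, that is, when $p<7/3$. ∎
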